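# Polynomially Many Meta-States Suffice for State Aggregation of Low-Rank Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of meta-states in an exact state aggregation of a Markov chain is the nonnegative rank of its transition matrix. This number is NP-hard to compute and is not bounded by any function of the rank. We prove that both obstacles disappear if the dynamics need only be reproduced up to a fixed relative error. Every chain of rank $r$ has a soft aggregation with $(2r/\varepsilon)^{O(1/\varepsilon)}$ meta-states that preserves the stationary distribution exactly, the Dirichlet form within a factor $1\pm\varepsilon$, and all powers of the transition operator within $\varepsilon$. No anchor states, reversibility or spectral gap are assumed. For fixed $\varepsilon$, a deterministic adaptive rank algorithm finds the aggregation in polynomial time. The rank can be replaced by a normalized squared Frobenius norm, for which the exponent $1/\varepsilon$ is optimal. It follows that a semidefinite program determines the necessary number of meta-states up to a polynomial and a constant factor in the accuracy, and that an aggregation can be learned from one trajectory. For Markov decision processes with $2\le A\le r$ actions, we show that $r^{O(\log A)}$ meta-states serve all rewards and Markov policies at fixed horizon and accuracy. This exponent is optimal up to a factor $(\log\log A)^2$.

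**AMS subject classifications.** 15A23, 60J10, 65K05, 90C40

## 1. Introduction

State aggregation is a standard way to make a large Markov model manageable. A soft aggregation of a chain on $d$ states is a transition matrix
$$\hat P=UV^T,\qquad U,V\in\mathbb R_+^{d\times s},\quad U\mathbf 1=\mathbf 1,\quad V^T\mathbf 1=\mathbf 1. \tag{1.1}$$
The current state draws one of $s$ meta-states, and the meta-state draws the next state. Since $\hat P^t=U(V^TU)^{t-1}V^T$, prediction and policy evaluation reduce to computations with the $s$-state Markov chain $V^TU$.

Duan, Wang, Wen and Yuan [10] proposed to find such models by minimizing an atomic regularizer, a convex surrogate for the nonnegative rank. Their algorithm appends meta-states until a global optimality certificate holds. They left open its convergence theory, the design of a better regularizer, and the application to decision processes. Behind these lies one question: *can a low-rank chain be turned, efficiently and without further assumptions, into a small aggregated chain with the same dynamics?* We show that it can, and we determine how small the aggregated chain can be.

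### 1.1. Literature Review

Spectral methods estimate low-rank chains well [21], but their factors have signs and do not define a latent chain. The factors in (1.1) can be recovered when each meta-state has an anchor state [9]. In general, exact nonnegative matrix factorization (NMF) is NP-hard [18], and the assumption-free algorithms of [5], including the approximate one, take time exponential in the inner dimension. Matrices of rank three can have arbitrarily large nonnegative rank [12]. For decision processes, an exponential gap between low-rank and exact latent variable models is shown in [2]. A compression theory for reversible chains, based on column selection, is developed in [13].

The regularizer of [10] is the nonnegative nuclear norm of [11]. Its certificate requires the global maximum of $u^TWv$ over nonnegative Euclidean unit vectors, which is NP-hard to compute for general $W$ [14].

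Our notion of accuracy is the spectral approximation of directed Laplacians from [7]. Stability of related notions under powers is studied in [4]. Both papers use expander decompositions to reduce the number of edges, and the number of pieces there is not bounded in terms of the rank.

Decompositions of a joint distribution into parts of small maximal correlation are studied in [20], as a relaxation of Wyner's common information [19]. Extracting a pseudorandom subgraph by maximizing a density functional goes back to Komlós; see [8], and see [1] for a related decomposition. Those results use weaker notions of pseudorandomness and allow an uncontrolled sparse remainder. For a Markov chain, such a remainder may contain the rare transitions that determine the slow time scales. We also use the relation between hypercontractivity and maximal correlation due to Ahlswede and Gács [3], and the degeneracy ordering of [15].

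### 1.2. Scope of This Paper

Our main result, Theorem 4.3, constructs an aggregation with $(2r/\varepsilon)^{O(1/\varepsilon)}$ meta-states for every chain of rank $r$. The bound depends neither on the number of states nor on the mixing time. To our knowledge, this is the first polynomial bound of this kind, even as an existence statement.

The proof rests on a structure theorem: every nonnegative matrix of low rank is *exactly* a sum of polynomially many nearly rank-one nonnegative matrices (Theorem 4.2). Two ideas are involved. First, we replace the Euclidean norms in the certificate of [10] by $\ell_p$ norms with $p$ close to one. A *local* maximizer then yields a valid meta-state, so no global optimization is needed. Second, the final residual is absorbed into the existing meta-states, and no transition is discarded.

We also prove a matching lower bound, give a tractable convex surrogate for the number of meta-states, and treat trajectory data and decision processes. Our guarantees concern the dynamics. We do not identify a planted pair $(U,V)$, which need not be unique, and we do not solve the convex program of [10].

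### 1.3. Outline

Section 2 defines the accuracy of an aggregation. Section 3 studies optimality conditions for $\ell_p$ atoms. Section 4 presents the algorithm, its guarantees and the lower bound. Section 5 gives the convex formulations, and Section 6 treats decision processes. Proofs are in Appendix A.

### 1.4. Notation

Inequalities between matrices are entrywise, except for $\succeq$. We write $D_u$ for the diagonal matrix with diagonal $u$, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

For a nonzero matrix $G\ge0$, let $|G|$ be the sum of its entries and put
$$\bar G=D_{G\mathbf 1}^{-1/2}\,G\,D_{G^T\mathbf 1}^{-1/2},\qquad \rho(G)=\sigma_2(\bar G),\qquad R(G)=\|\bar G\|_F^2 .$$
Zero rows and columns are left equal to zero. We have $\sigma_1(\bar G)=1$, and hence
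$$1\le R(G)\le\|\bar G\|_*\le\operatorname{rank}(G)\le\operatorname{rank}_+(G). \tag{1.2}$$
If $(X,Y)$ has law $G/|G|$, then $\rho(G)$ is the largest correlation between a function of $X$ and a function of $Y$. It vanishes exactly when $G$ has rank one.

Running times refer to real arithmetic. Elementary functions, singular value decompositions and polynomial-size semidefinite programs are treated as exact polynomial-time primitives.

## 2. Problem Setup

### 2.1. Markov Chains

Let $P$ be a $d\times d$ transition matrix with a positive stationary distribution $\xi$. Define
$$F=D_\xi P,\qquad L=D_\xi-F,\qquad \mathcal E(f)=f^TLf=\tfrac12\sum_{x,y}F_{xy}(f_x-f_y)^2 .$$
These are the flow matrix, the Laplacian and the Dirichlet form. We write $\|\cdot\|_\xi$ for the norm of $L^2(\xi)$ and for the induced operator norm. We set $R(P):=R(F)$, so that $R(P)\le\operatorname{rank}(P)$. Hats denote the corresponding objects for $\hat P$.

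### 2.2. State Aggregation Problem

An additive error in $P$ can change the time scales of a slowly mixing chain by an arbitrary factor. We therefore ask for a relative error.

**Definition 2.1 (see [7]).** A transition matrix $\hat P$ is *$\varepsilon$-accurate* for $P$ if $\xi$ is stationary for $\hat P$ and
$$|f^T(L-\hat L)g|\le\varepsilon\sqrt{\mathcal E(f)\mathcal E(g)}\qquad\text{for all }f,g\in\mathbb R^d. \tag{2.1}$$
Let $s_\varepsilon(P)$ be the least number of meta-states in an $\varepsilon$-accurate aggregation (1.1).

**Proposition 2.2 (Consequences of accuracy).** *Let $\hat P$ be $\varepsilon$-accurate with $\varepsilon<1$.*

1. *We have $(1-\varepsilon)\mathcal E\le\hat{\mathcal E}\le(1+\varepsilon)\mathcal E$ and $\|P-\hat P\|_\xi\le2\varepsilon$.*
2. *For every reward vector $h$ and discount factor $\beta\in[0,1)$, the value functions $v=(I-\beta P)^{-1}h$ and $\hat v=(I-\beta\hat P)^{-1}h$ satisfy*
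$$\|\hat v-v\|_{(\beta)}\le\frac{\varepsilon}{1-\varepsilon}\|v\|_{(\beta)},\qquad\text{where }\|f\|_{(\beta)}^2=(1-\beta)\|f\|_\xi^2+\beta\mathcal E(f).$$

By part 1, the stationary flow out of every set of states is preserved up to relative error $\varepsilon$. If both chains are reversible, so is every eigenvalue of $I-P$. The relative error in part 2 does not grow with the horizon $1/(1-\beta)$.

We build aggregations from decompositions $F=F_1+\dots+F_s$ into nonzero nonnegative matrices. Let $(X,Y,J)$ take the value $(x,y,j)$ with probability $(F_j)_{xy}$, and set
$$U_{xj}=\mathbb P(J=j\mid X=x),\qquad V_{yj}=\mathbb P(Y=y\mid J=j). \tag{2.2}$$
This replaces each $F_j$ by the rank-one matrix with the same row and column sums. In particular, $\xi$ is stationary for $\hat P=UV^T$.

**Lemma 2.3.** *If $\rho(F_j)\le\theta<1$ for all $j$, then $\hat P$ is $\frac{2\theta}{1-\theta^2}$-accurate. Moreover,*
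$$(1-\theta)\hat{\mathcal E}\le\mathcal E\le(1+\theta)\hat{\mathcal E},\qquad \sup_{t\ge1}\|P^t-\hat P^t\|_\xi\le\frac{\theta}{\sqrt{1-\theta^2}} .$$

See Appendices A.1 and A.2 for the proofs. It remains to decompose $F$ into few pieces of small maximal correlation.

## 3. Optimality Conditions for $\ell_p$ Atoms

Let $a,b$ be positive probability vectors whose lengths add up to $N$. Suppose that $0\le W\le B\,ab^T$, where $B\ge1$. For $\eta\in(0,\frac12]$ and $p=1+\eta$, consider
$$\underset{u,v\ge0,\ u,v\ne0}{\text{maximize}}\quad \Lambda(u,v)=\frac{u^TWv}{\|u\|_{p,a}\|v\|_{p,b}},\qquad \|u\|_{p,a}=\Big(\sum_xa_xu_x^p\Big)^{1/p}. \tag{3.1}$$
For $p=2$ this has the form of the certificate in [10]. For $p$ close to one, the second-order optimality condition forces $D_uWD_v$ to have maximal correlation at most $p-1$. The first-order condition prevents this matrix from being too small. The next lemma makes both statements effective; its proof is in Appendix A.3.

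**Lemma 3.1 (Local and global maximizers).**

1. *If $|W|\ge\frac12$, an ascent method for (3.1) finds, in $O((N/\eta)^3\log(4B))$ steps, a matrix $0\le G\le W$ with*
$$\rho(G)\le2\eta,\qquad |G|\ge\tfrac14(5B)^{-2/\eta}.$$
2. *If $|W|=1$, there is a matrix $0\le G\le W$ with $|G|\ge B^{-2/\eta}$ such that, for $(X,Y)\sim G/|G|$ and all $f,g\ge0$,*
$$\mathbb E f(X)g(Y)\le\big(\mathbb Ef(X)^p\big)^{1/p}\big(\mathbb Eg(Y)^p\big)^{1/p}. \tag{3.2}$$

## 4. An Adaptive Rank Algorithm

Let $F$ be any nonnegative matrix with positive row sums $\mu$ and column sums $\nu$, and put $R=R(F)$. We view $F$ as a weighted bipartite graph. Its $N$ vertices are the rows and columns, and the *degree* of a vertex is its entry of $\mu$ or $\nu$. The algorithm maintains a residual $0\le E\le F$ and uses a threshold $\delta\in(0,\frac12]$.

### 4.1. Appending a Meta-State

To *peel* $E$, repeatedly delete a vertex whose total $E$-weight to undeleted vertices is at most $\delta$ times its degree. Peeling is only a test and does not alter $E$.

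Suppose that peeling leaves rows $S$ and columns $T$. The mass $m=|E_{S\times T}|$ then satisfies
$$m>\delta\max\{\mu(S),\nu(T)\}. \tag{4.1}$$
With an entrywise minimum, define
$$a=\frac{\mu_S}{\mu(S)},\qquad b=\frac{\nu_T}{\nu(T)},\qquad B=\frac{R}{2\delta^2},\qquad W=\min\Big\{\frac{E_{S\times T}}m,\ B\,ab^T\Big\}. \tag{4.2}$$
We will see that $|W|\ge\frac12$, so Lemma 3.1 supplies a new piece.

### 4.2. Absorbing the Residual

If peeling deletes every vertex, no further meta-state is needed.

**Lemma 4.1 (Absorption).** *Let $F=G_1+\dots+G_s+E$, where all terms are nonnegative and each $G_j\ne0$. Suppose that peeling $E$ deletes every vertex. Then one can compute, in $O(sN^2)$ operations, matrices $F_j\ge G_j$ with*
$$F=F_1+\dots+F_s,\qquad \rho(F_j)\le\rho(G_j)+2\sqrt\delta .$$

The proof is in Appendix A.4.

### 4.3. The Algorithm and Its Guarantees

> **Algorithm 1.** Input: $F$ and $\theta\in(0,1)$.
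>
> 1. Set $\delta=\theta^2/16$, $\eta=\theta/4$, $E=F$ and $s=0$.
> 2. Peel $E$. If every vertex is deleted, go to step 4.
> 3. Form $W$ by (4.2) and compute $G$ by Lemma 3.1(1). Set $s\leftarrow s+1$, let $G_s=mG$ (padded with zeros), and set $E\leftarrow E-G_s$. Return to step 2.
> 4. Output the matrices $F_1,\dots,F_s$ of Lemma 4.1.

**Theorem 4.2 (Exact decomposition).** *Algorithm 1 returns nonnegative matrices with*
$$F=F_1+\dots+F_s,\qquad \rho(F_j)\le\theta,\qquad s\le\big(640R/\theta^4\big)^{18/\theta}.$$
*Its running time is $s\cdot\operatorname{poly}(N,1/\theta)$.*

For $\theta=0$, the least possible $s$ is the nonnegative rank. Thus a quantity that is unbounded in terms of the rank becomes polynomially bounded as soon as $\theta>0$. Together with Lemma 2.3, this gives our main result.

**Theorem 4.3 (Polynomial state aggregation).** *Let $P$ be any transition matrix with a positive stationary distribution, and let $\varepsilon\in(0,1)$. There is an $\varepsilon$-accurate aggregation $\hat P=UV^T$ with*
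$$s\le\Big(\frac{2R(P)}{\varepsilon}\Big)^{C/\varepsilon}\le\Big(\frac{2\operatorname{rank}(P)}{\varepsilon}\Big)^{C/\varepsilon}$$
*meta-states, and it satisfies $\|P^t-\hat P^t\|_\xi\le\varepsilon$ for every $t\ge1$. It is computed deterministically in time $s\cdot\operatorname{poly}(d,1/\varepsilon)$. If $P$ is reversible, $\hat P$ can be taken reversible.*

If the time scales are needed only up to a constant factor, a variant of step 3 uses an almost linear number of meta-states.

**Theorem 4.4 (Almost linear aggregation).** *For $\eta\in(0,\frac12]$, one can compute in time $\operatorname{poly}(d,1/\eta)$ an aggregation with stationary distribution $\xi$ such that*
$$s\le C\eta^{-8}R(P)^{1+4\eta},\qquad \tfrac12\mathcal E\le\hat{\mathcal E}\le36\eta^{-2}\mathcal E .$$

These theorems are proved in Appendices A.5 and A.6.

### 4.4. Optimality of the Exponent

**Theorem 4.5 (Lower bound).** *For $\varepsilon\in(0,\frac14]$ and every integer $k\ge1$, there is a symmetric transition matrix $P$ with*
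$$R(P)\le(5/2)^k,\qquad\operatorname{rank}(P)\le(2\varepsilon)^{-4k},$$
*such that every aggregation (1.1) with $\|P-\hat P\|_\xi\le\varepsilon$ has $\log s\ge k/(16\varepsilon)$. If the aggregation is hard, meaning that $U$ has entries in $\{0,1\}$, then $\log s\ge k/(24\varepsilon^2)$.*

The proof is in Appendix A.7. Combined with Theorem 4.3 and Proposition 2.2, it gives
$$\sup_{P:\,R(P)\le R}\log s_\varepsilon(P)=\Theta\Big(\frac{\log R}{\varepsilon}\Big)\qquad\text{for }\varepsilon\le\tfrac18,\ R\ge1/\varepsilon .$$
In terms of the rank $r\ge\varepsilon^{-4}$, the exponent is optimal up to a factor $O(\log(1/\varepsilon))$. The theorem also shows that soft aggregation has a quadratically smaller exponent than hard clustering can achieve.

## 5. Convexified Formulation via the Frobenius Norm

### 5.1. A Tractable Surrogate for the Number of Meta-States

A chain may have full rank and still admit a small accurate aggregation. To handle this case, put $L_0=(L+L^T)/2$ and consider the semidefinite program
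$$R_\varepsilon(P)=\min_X\ \big\|D_\xi^{-1/2}XD_\xi^{-1/2}\big\|_F^2\quad\text{s.t.}\quad X\ge0,\ \ X\mathbf 1=X^T\mathbf 1=\xi,\ \ \begin{pmatrix}\varepsilon L_0&X-F\\(X-F)^T&\varepsilon L_0\end{pmatrix}\succeq0. \tag{5.1}$$

**Theorem 5.1 (Convex surrogate).** *For every chain with a positive stationary distribution and every $\varepsilon\in(0,\frac13)$,*
$$R_\varepsilon(P)\le s_\varepsilon(P),\qquad s_{3\varepsilon}(P)\le\big(2R_\varepsilon(P)/\varepsilon\big)^{C/\varepsilon}.$$
*For fixed $\varepsilon$, an aggregation attaining the second bound is found in polynomial time.*

Thus entrywise nonnegativity and a quadratic penalty already control the approximate nonnegative rank, up to a polynomial. The same holds for general NMF in the spectral norm.

**Corollary 5.2 (NMF without separability).** *Fix $\varepsilon\in(0,1)$. Given any real matrix $M$ and any integer $r\ge1$, one can compute nonnegative $U,V$ with at most $(2r/\varepsilon)^{C/\varepsilon}$ columns such that*
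$$\|M-UV^T\|_2\le\inf_{\operatorname{rank}_+(Z)\le r}\|M-Z\|_2+\varepsilon\|M\|_2 .$$
*The running time is polynomial in $r$ and in the dimensions of $M$.*

See Appendix A.8 for both proofs.

### 5.2. Estimation from a Single Trajectory

Let $(i_0,\dots,i_n)$ be a stationary trajectory of an unknown ergodic chain. Let $\tau\ge1$ be its mixing time to total variation distance $\frac14$. Let $\gamma\in(0,2]$ be a known number with $\mathcal E(f)\ge\gamma\operatorname{Var}_\xi(f)$ for all $f$. Put
$$\tilde F=\frac1n\sum_{t=1}^n\mathbf e_{i_{t-1}}\mathbf e_{i_t}^T,\qquad\tilde\xi=\tilde F\mathbf 1 .$$
We solve
$$\min_X\ \big\|D_{\tilde\xi}^{-1/2}XD_{\tilde\xi}^{-1/2}\big\|_F\quad\text{s.t.}\quad X\ge0,\ \ X\mathbf 1=X^T\mathbf 1=\tilde\xi,\ \ \big\|D_{\tilde\xi}^{-1/2}(X-\tilde F)D_{\tilde\xi}^{-1/2}\big\|_2\le\frac{\varepsilon\gamma}5, \tag{5.2}$$
and apply Theorem 4.3 to $D_{\tilde\xi}^{-1}X$ with accuracy $\varepsilon/2$. The rank is not an input.

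**Theorem 5.3 (Learning an aggregation).** *Let $\varepsilon\in(0,1)$ and $\alpha\in(0,\frac12]$, and suppose that*
$$n\ge\frac{C\tau\log^2(n/\alpha)}{\xi_{\min}\,\gamma^2\varepsilon^2}.$$
*With probability at least $1-\alpha$, the procedure returns an aggregation with at most $(2R(P)/\varepsilon)^{C/\varepsilon}$ meta-states. Its stationary distribution $\tilde\xi$ satisfies $(1-\varepsilon)\xi\le\tilde\xi\le(1+\varepsilon)\xi$, and its Laplacian $\hat L=D_{\tilde\xi}(I-\hat P)$ satisfies (2.1).*

The proof is in Appendix A.9. When $\tau$ and $1/\gamma$ are bounded and $\xi$ is nearly uniform, about $d/\varepsilon^2$ transitions suffice, up to logarithms, whatever the rank.

## 6. Markov Decision Processes

Consider $d$ states, $A\ge2$ actions, a transition matrix $P\in\mathbb R^{dA\times d}$ of rank at most $r$, an initial distribution $\xi_0$ and a horizon $H$. An aggregation has the form (1.1), with the rows of $U$ indexed by state-action pairs. For a Markov policy $\pi$, possibly randomized and time dependent, let $\xi_t^\pi$ be the law of the state at time $t$.

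We call $\hat P$ *$\varepsilon$-equivalent* to $P$ if
$$\|\hat\xi_t^\pi-\xi_t^\pi\|_1\le\varepsilon\qquad\text{for all }\pi\text{ and all }t\le H .$$
In that case, for every reward bounded by one in absolute value, a policy that is optimal for $\hat P$ is $2\varepsilon H$-optimal for $P$.

**Theorem 6.1 (Aggregation for control).**

1. *Let $K=\min\{(r+2)A,\ (H+1)A^H\}$ and $\varepsilon\in(0,1)$. There is an $\varepsilon$-equivalent aggregation with*
$$\log s\le\frac{CH}{\varepsilon}\,\log K\,\log\frac{rKH}{\varepsilon}.$$
2. *There are absolute constants $\varepsilon_0>0$ and $A_0$ with the following property. For $A_0\le A\le r$, some process with $A$ actions, rank at most $r$ and $H=1$ has only $\varepsilon_0$-equivalent aggregations with*
$$\log s\ge c\,\frac{\log r\,\log A}{(\log\log A)^2}.$$

The proof is in Appendix A.10. For fixed $H$ and $\varepsilon$ and for $A\le r$, part 1 gives $s=r^{O(\log A)}$. So the exponential gap of [2] shrinks to a quasi-polynomial one when the model only has to evaluate policies, and part 2 shows that it does not shrink to a polynomial one. Part 1 uses global maximizers of (3.1) and is an existence statement.

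## 7. Conclusion

Every low-rank Markov chain has a soft aggregation of polynomial size that reproduces its dynamics up to a fixed relative error. An adaptive rank method finds it by local optimization, and the Frobenius norm serves as a convex surrogate for its size. The worst-case exponent is of order $1/\varepsilon$ for a chain, and of order $\log A$, up to doubly logarithmic factors, for a decision process.

We have not optimized the constants, and we make no claim about practical performance. Two questions remain. The first is whether a polynomial-time algorithm can return $\operatorname{poly}(r,1/\varepsilon)$ meta-states when the *nonnegative* rank is $r$; Theorem 4.5 does not exclude this. The second is whether the aggregation of Theorem 6.1 can be computed in quasi-polynomial time.

## Appendix A. Proofs

### A.1. Proof of Proposition 2.2

Taking $g=f$ in (2.1) compares the Dirichlet forms. The bound on $\|P-\hat P\|_\xi$ follows from $\mathcal E(f)\le2\|f\|_\xi^2$.

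For part 2, we have $((1-\beta)D_\xi+\beta L)v=D_\xi h$, and likewise with hats. Hence $e=\hat v-v$ satisfies
$$((1-\beta)D_\xi+\beta\hat L)e=\beta(L-\hat L)v .$$
Multiplying by $e^T$ gives $(1-\varepsilon)\|e\|_{(\beta)}^2\le\varepsilon\|e\|_{(\beta)}\|v\|_{(\beta)}$. ∎

### A.2. Proof of Lemma 2.3

Put $a(f)=\mathbb E\operatorname{Var}(f(X)\mid J)$ and $b(g)=\mathbb E\operatorname{Var}(g(Y)\mid J)$. By the definition of $\rho$ and the Cauchy–Schwarz inequality,
$$|f^T(F-\hat F)g|=|\mathbb E\operatorname{Cov}(f(X),g(Y)\mid J)|\le\theta\sqrt{a(f)b(g)}. \tag{A.1}$$
Consequently, for all $f$ and $h$,
$$\mathbb E(f(X)-h(Y))^2\ge a(f)+b(h)-2\theta\sqrt{a(f)b(h)}\ge(1-\theta^2)\max\{a(f),b(h)\}. \tag{A.2}$$
Taking $h=f$ shows that $a(f),b(f)\le2\mathcal E(f)/(1-\theta^2)$, and (A.1) gives the stated accuracy.

In the aggregated chain, consecutive states are independent given $J$. Hence $2\hat{\mathcal E}(f)\ge a(f)+b(f)$, and (A.1) gives $|\mathcal E(f)-\hat{\mathcal E}(f)|\le\theta\hat{\mathcal E}(f)$.

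Let $P^\dagger f(y)=\mathbb E[f(X)\mid Y=y]$ be the adjoint of $P$ in $L^2(\xi)$. Apply (A.2) with $h=P^\dagger f$, and apply Jensen's inequality to $\hat Pg=\mathbb E[\mathbb E[g(Y)\mid J]\mid X]$. This gives
$$(1-\theta^2)a(f)\le\|f\|_\xi^2-\|P^\dagger f\|_\xi^2,\qquad b(g)\le\|g\|_\xi^2-\|\hat Pg\|_\xi^2 .$$
Since $P^t-\hat P^t=\sum_{k<t}P^k(P-\hat P)\hat P^{t-1-k}$, we obtain from (A.1)
$$|\langle f,(P^t-\hat P^t)g\rangle_\xi|\le\theta\Big(\sum_{k<t}a\big((P^\dagger)^kf\big)\Big)^{1/2}\Big(\sum_{k<t}b(\hat P^kg)\Big)^{1/2}\le\frac{\theta\,\|f\|_\xi\|g\|_\xi}{\sqrt{1-\theta^2}},$$
because the bounds on both sums telescope. ∎

### A.3. Proof of Lemma 3.1

We have $\Lambda(\mathbf 1,\mathbf 1)=|W|$. Also $\Lambda\le B$ everywhere, because $a^Tu\le\|u\|_{p,a}$ and $b^Tv\le\|v\|_{p,b}$.

Given $(u,v)$ with $\Lambda>0$, let $Q=D_uWD_v/(u^TWv)$, and let $q\in\mathbb R^N$ list the row and column sums of $Q$. Define $w\in\mathbb R^N$ by
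$$w_x=\frac{a_xu_x^p}{\|u\|_{p,a}^p},\qquad w_y=\frac{b_yv_y^p}{\|v\|_{p,b}^p}.$$
Call a vertex *active* if its entry of $u$ or $v$ is positive. Both $q$ and $w$ vanish at inactive vertices.

For $h=(h',h'')\in\mathbb R^N$ with $\|h\|_\infty\le1$, let $\Phi(t)=\log\Lambda(ue^{th'},ve^{th''})$, with entrywise products. Then
$$\Phi(t)-\Phi(0)=\log\mathbb E_Qe^{t(h'(X)+h''(Y))}-\tfrac1p\log\mathbb E_we^{pth'}-\tfrac1p\log\mathbb E_we^{pth''}.$$
These are cumulant generating functions of bounded variables. So $|\Phi''|,|\Phi'''|\le C$ for all $t$, and
$$\Phi'(0)=(q-w)^Th,\qquad\Phi''(0)=\operatorname{Var}_Q\big(h'(X)+h''(Y)\big)-p\operatorname{Var}_wh'-p\operatorname{Var}_wh''. \tag{A.3}$$

Suppose that $w\le\kappa q$, and normalize $\|u\|_{p,a}=\|v\|_{p,b}=1$. Then
$$a_xu_x^p\le\kappa u_x(Wv)_x/\Lambda\le\kappa Ba_xu_x/\Lambda,$$
so $u_x\le(\kappa B/\Lambda)^{1/\eta}$. The same bound holds for $v$. Hence the matrix
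$$G=\frac{D_uWD_v}{\|u\|_\infty\|v\|_\infty}\le W\qquad\text{satisfies}\qquad|G|\ge\Lambda\,(\kappa B/\Lambda)^{-2/\eta}. \tag{A.4}$$

*Part 1.* Put $\omega=1/(2N)$. Start from $u=\mathbf 1$, $v=\mathbf 1$, and repeatedly make the first applicable move below.

(i) If an active vertex $i$ has $q_i<\omega$, set its entry to zero. The numerator of $\Lambda$ is multiplied by $1-q_i$, and the denominator does not increase.

(ii) If an active vertex $i$ has $w_i>(1+\eta/3)q_i$, take $h=-\mathbf e_i$. Then $\Phi'(0)\ge\eta\omega/3$. A step $t=c\eta\omega$ increases $\log\Lambda$ by at least $c(\eta\omega)^2$.

(iii) If $\rho(Q)>2\eta$, use the second singular vectors of $\bar Q$ to obtain $\phi(X)$ and $\psi(Y)$ with mean zero, variance one and correlation $\rho(Q)$ under $Q$. Set them to zero at inactive vertices. As (i) does not apply, both are bounded by $\omega^{-1/2}$. Take $h=\pm\sqrt\omega(\phi,\psi)$, with the sign chosen so that $\Phi'(0)\ge0$. As (ii) does not apply, $\mathbb E_w\phi^2$ and $\mathbb E_w\psi^2$ are at most $1+\eta/3$. By (A.3),
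$$\Phi''(0)\ge2\omega\big[1+2\eta-(1+\eta)(1+\eta/3)\big]\ge\eta\omega .$$
A step $t=c\eta\omega$ increases $\log\Lambda$ by at least $c(\eta\omega)^3$.

Inactive vertices stay inactive. So move (i) occurs at most $N$ times, and these moves together multiply $\Lambda$ by at least $(1-\omega)^N\ge\frac12$. Hence $\Lambda\ge\frac14$ throughout, and the other moves increase $\log\Lambda$ by at most $\log(4B)$ in total. This bounds the number of steps.

At termination, $\rho(Q)\le2\eta$ and $w\le\frac76q$. The matrix $G$ in (A.4) is a multiple of $Q$, and $\kappa B/\Lambda\le\frac{14}3B\le5B$.

*Part 2.* Let $(u,v)$ be a global maximizer, which exists by compactness. Then $\Lambda\ge1$, and $q=w$ by (A.3). Thus (A.4) gives $|G|\ge B^{-2/\eta}$. By maximality,
$$\mathbb E_Qf(X)g(Y)=\frac{(uf)^TW(vg)}{u^TWv}\le\frac{\|uf\|_{p,a}\,\|vg\|_{p,b}}{\|u\|_{p,a}\,\|v\|_{p,b}}=(\mathbb E_wf^p)^{1/p}(\mathbb E_wg^p)^{1/p}.$$
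Since $w=q$, this is (3.2). ∎

### A.4. Proof of Lemma 4.1

Say that an edge of $E$ is *owned* by the endpoint that is deleted first. The weight $o(i)$ owned by a vertex $i$ is at most $\delta\deg(i)$.

Start with $F_j=G_j$ and process the vertices in the order of deletion. When we reach $i$, all weight at $i$ that it does not own has already been assigned to pieces. Let $n_j(i)$ be the part of that weight lying in piece $j$. Then $n(i)=\sum_jn_j(i)=\deg(i)-o(i)>0$. Split each edge owned by $i$ among the pieces in the proportions $n_j(i)/n(i)$. Later steps change no edge at $i$.

At the end, $\sum_jF_j=F$. In piece $j$, vertex $i$ has degree $\deg(i)n_j(i)/n(i)$ and owns weight $o(i)n_j(i)/n(i)$. So each vertex owns at most a fraction $\delta$ of its degree *within every piece*.

Write $F_j=G_j+E'+E''$, where $E'$ is owned by rows and $E''$ by columns. Let $\mu^j,\nu^j$ be the row and column sums of $F_j$. By the Cauchy–Schwarz inequality,
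$$|f^TE'g|\le\Big(\sum_{x,y}E'_{xy}f_x^2\Big)^{1/2}\Big(\sum_{x,y}E'_{xy}g_y^2\Big)^{1/2}\le\sqrt\delta\,\Big(\sum_x\mu_x^jf_x^2\Big)^{1/2}\Big(\sum_y\nu_y^jg_y^2\Big)^{1/2}.$$
The same holds for $E''$. Therefore $\bar F_j=D_1\bar G_jD_2+Z$, where $\|Z\|_2\le2\sqrt\delta$ and $D_1,D_2$ are diagonal with entries in $[0,1]$. Multiplication by contractions does not increase singular values. Weyl's inequality then gives $\sigma_2(\bar F_j)\le\sigma_2(\bar G_j)+2\sqrt\delta$. ∎

### A.5. Proofs of Theorems 4.2 and 4.3

In (4.2), put $M_{xy}=E_{xy}/(ma_xb_y)$. Then $\sum a_xb_yM_{xy}=1$, and (4.1) gives
$$\sum_{S\times T}a_xb_yM_{xy}^2=\frac{\mu(S)\nu(T)}{m^2}\sum_{S\times T}\frac{E_{xy}^2}{\mu_x\nu_y}\le\frac R{\delta^2}=2B .$$
Since $\max\{t-B,0\}\le t^2/(4B)$, we get $|W|\ge\frac12$. So Lemma 3.1(1) applies. The residual stays nonnegative because $mG\le mW\le E_{S\times T}$.

The matrices $G_j$ are nonnegative and their sum is at most $F$. Hence, at every stage,
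$$\sum_j\ \sum_{x,y}\frac{(G_j)_{xy}^2}{\mu_x\nu_y}\le R. \tag{A.5}$$
By the Cauchy–Schwarz inequality, (4.1) and Lemma 3.1, the $j$th term is at least
$$\frac{|G_j|^2}{\mu(S)\nu(T)}\ge\frac{\delta^2}{16}(5B)^{-16/\theta}.$$
The algorithm therefore stops with $s\le32B(5B)^{16/\theta}\le(5B)^{18/\theta}$, where $5B=640R/\theta^4$. Lemma 4.1 gives $\rho(F_j)\le2\eta+2\sqrt\delta=\theta$. The running time follows from Lemma 3.1 and $R\le N$. This proves Theorem 4.2.

For Theorem 4.3, apply Theorem 4.2 to $F=D_\xi P$ with $\theta=\varepsilon/3$, and use Lemma 2.3 and (1.2). If $F$ is symmetric, use the $2s$ pieces $F_j/2$ and $F_j^T/2$. The resulting $\hat F$ is symmetric. ∎

### A.6. Proof of Theorem 4.4

Run Algorithm 1 with $\delta=(\eta^2/72)^2$, replacing Lemma 3.1 by the following procedure. For a set $I$ of vertices of $W$, let $e(I)$ be the $W$-weight inside $I$, and let $t(I)=\frac12(a(I\cap S)+b(I\cap T))$. Put $p=1+\eta$. We start from $I=S\cup T$ and shrink $I$ without decreasing $e(I)^{1/p}/t(I)$.

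First remove isolated vertices. Suppose that the submatrix $W[I]$ has $\rho>1-\eta^2/18$. The normalized Laplacian of its bipartite graph has second eigenvalue $\lambda_2=1-\rho$. The constructive Cheeger inequality [6] finds a cut of conductance at most $\sqrt{2\lambda_2}\le\eta/3$.

Let $e_1\ge e_2$ be the weights inside the two sides, and let $z$ be the weight across. Then $z\le\frac\eta3(2e_2+z)$, so $z\le\eta e_2$. For $x\ge y\ge0$, convexity gives $(x+y)^p\ge x^p+py^p$. Hence
$$\big(e_1^{1/p}+e_2^{1/p}\big)^p\ge e_1+(1+\eta)e_2\ge e(I).$$
As $t$ is additive, one side has a ratio at least that of $I$. Replace $I$ by that side and repeat.

We end with a matrix $G=W[I]$ such that $\rho(G)\le1-\eta^2/18$ and
$$\tfrac12t(I)^{1+\eta}\le e(I)\le B\,t(I)^2 .$$
In particular $t(I)\ge(2B)^{-2}$. The contribution of $mG$ to (A.5) is at least
$$\frac{m^2e(I)^2}{\mu(S)\nu(T)\,t(I)^2}\ge\frac{\delta^2}4(2B)^{-4\eta}.$$
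Thus $s\le4(R/\delta^2)^{1+4\eta}\le C\eta^{-8}R^{1+4\eta}$. Lemma 4.1 gives $\rho(F_j)\le1-\eta^2/36$, and Lemma 2.3 completes the proof. ∎

### A.7. Proof of Theorem 4.5

Let $q=\lfloor1/(2\varepsilon)\rfloor$ and $n=q^2$. Then $q\ge2$ and $\frac1{3\varepsilon}\le q\le\frac1{2\varepsilon}$. On $\{\pm1\}^n$ define
$$P_0(x,y)=2^{-n-1}\big(1+x^Ty/q\big)^2 .$$
For uniform $y$, the variable $z=x^Ty/q$ is symmetric, with $\mathbb Ez^2=1$ and $\mathbb Ez^4\le3$. So $P_0$ is symmetric and stochastic, and $R(P_0)=\frac14\mathbb E(1+z)^4\le\frac52$. Its rank is at most $1+n+\binom n2\le q^4$. Each coordinate function is an eigenfunction with eigenvalue $1/q$.

Take $P=P_0^{\otimes k}$ with $\xi$ uniform. The bounds on $R(P)$ and the rank follow, and all $kn$ coordinate functions $\chi_i$ satisfy $P\chi_i=\chi_i/q$.

Let $X$ be uniform, and let $X\to J\to Y$ be one step of $\hat P$. Then $\mathbb EX_iY_i\ge1/q-\varepsilon\ge1/(2q)$. By conditional independence,
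$$\frac{kq}2\le\mathbb E\,X^TY\le\tfrac12\mathbb E\big\|\mathbb E[X\mid J]\big\|_2^2+\tfrac12\mathbb E\big\|\mathbb E[Y\mid J]\big\|_2^2. \tag{A.6}$$
Any law $\zeta$ on the cube with mean $\bar x$ satisfies $\frac12\|\bar x\|_2^2\le\mathrm{KL}(\zeta\|\xi)$, by subadditivity of entropy and Pinsker's inequality. So the first term on the right of (A.6) is at most $I(J;X)\le\log s$. The second is at most $\log s+\mathrm{KL}(\mathrm{law}(Y)\|\xi)$. This last divergence is bounded by the $\chi^2$ divergence, which equals $\|(\hat P-P)^T\mathbf 1\|_\xi^2\le\varepsilon^2$. Hence $2\log s\ge kq/2-\frac1{16}$, and so $\log s\ge k/(16\varepsilon)$.

If the aggregation is hard, then $\hat P\chi_i(X)$ is a function of $J$. Since $\|\chi_i-q\hat P\chi_i\|_\xi\le\frac12$, we get $\mathbb E(\mathbb E[X_i\mid J])^2\ge\frac34$. Therefore $\log s\ge I(J;X)\ge\frac38kq^2\ge k/(24\varepsilon^2)$. ∎

### A.8. Proofs of Theorem 5.1 and Corollary 5.2

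The matrix inequality in (5.1) says that $2|f^T(X-F)g|\le\varepsilon(\mathcal E(f)+\mathcal E(g))$ for all $f,g$. By rescaling $f$ and $g$, this is equivalent to (2.1). So the flow matrix of any $\varepsilon$-accurate aggregation is feasible, and (1.2) gives $R_\varepsilon\le s_\varepsilon$.

Now apply Theorem 4.3 to $D_\xi^{-1}X$, where $X$ is optimal. The Dirichlet form of this chain is at most $(1+\varepsilon)\mathcal E$. The resulting aggregation therefore has accuracy $\varepsilon+\varepsilon(1+\varepsilon)\le3\varepsilon$ for $P$. This proves the theorem.

For the corollary, scale so that $\|M\|_2=1$, and let $e\le1$ be the infimum in the statement. Any $Z$ with $\operatorname{rank}_+(Z)\le r$ and $\|M-Z\|_2\le1$ has $\|Z\|_F^2\le4r$. So a minimizer $X$ of $\|M-X\|_2$ over the convex set $\{X\ge0,\ \|X\|_F^2\le4r\}$ satisfies $\|M-X\|_2\le e$ and $\|X\|_2\le2$.

Split $X$ into blocks along the connected components of its bipartite graph, and replace the blocks of norm at most $\varepsilon$ by zero. At most $4r/\varepsilon^2$ blocks remain. By the Perron–Frobenius theorem, each remaining block $Z$ has positive unit singular vectors $u,v$ for its norm $\sigma\in(\varepsilon,2]$.

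The matrix $F=D_uZD_v/\sigma$ has row sums $u_x^2$ and column sums $v_y^2$. Thus $\bar F=Z/\sigma$ and $R(F)\le4r/\varepsilon^2$. Apply Theorem 4.2 with $\theta=\varepsilon/2$, and form $\hat F$ by replacing each piece with the rank-one matrix that has the same row and column sums. Inequality (A.1), which holds for rectangular matrices as well, gives
$$\|Z-\sigma D_u^{-1}\hat FD_v^{-1}\|_2\le\sigma\theta\le\varepsilon .$$
Assembling the blocks gives the required factorization. ∎

### A.9. Proof of Theorem 5.3

Put $\delta=\varepsilon\gamma/30\le\frac1{15}$, and write $[Z]=\|D_\xi^{-1/2}ZD_\xi^{-1/2}\|_2$. We first show that, with probability at least $1-\alpha$,
$$[\tilde F-F]\le\delta,\qquad(1-\delta)\xi\le\tilde\xi\le(1+\delta)\xi. \tag{A.7}$$

Let $\ell=1+\tau\lceil\log_2(2n/\alpha)\rceil$, and group the transitions by their time modulo $\ell$. From any state, the law after $\ell-1$ steps is within $\alpha/(2n)$ of $\xi$ in total variation. So a group of $n'$ transitions is within $n'\alpha/(2n)$ of an independent sample from $F$. These distances sum to $\alpha/2$.

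For $(x,y)\sim F$, the matrix $Z=\mathbf e_x\mathbf e_y^T/\sqrt{\xi_x\xi_y}$ has $\|Z\|_2$, $\|\mathbb EZZ^T\|_2$ and $\|\mathbb EZ^TZ\|_2$ all at most $1/\xi_{\min}$. By the matrix Bernstein inequality [17, Theorem 1.6], the mean of $n'$ independent copies deviates from $\mathbb EZ$ by more than $\delta$ with probability at most $2d\exp(-cn'\xi_{\min}\delta^2)$. The scalar Chernoff bound gives the same estimate for the relative deviations of the row sums.

We have $n'\ge\lfloor n/\ell\rfloor$ and $d,\ell\le n$. By the assumption on $n$, these probabilities sum to at most $\alpha/2$ over all groups. Averaging over the groups proves (A.7).

Assume (A.7). The vector $\zeta=\tilde\xi-(1-\delta)\xi$ satisfies $0\le\zeta\le2\delta\xi$ and $\mathbf 1^T\zeta=\delta$. Hence
$$X_0=(1-\delta)F+\zeta\zeta^T/\delta$$
is nonnegative and has both marginals equal to $\tilde\xi$. Also $[\zeta\zeta^T/\delta]\le2\delta$, so $[X_0-\tilde F]\le4\delta$.

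Normalizing by $\tilde\xi$ instead of $\xi$ changes norms by a factor between $1/(1+\delta)$ and $1/(1-\delta)$. Thus $X_0$ is feasible for (5.2), whose radius is $6\delta$. Its objective value is at most $(\sqrt{R(P)}+2\delta)/(1-\delta)\le2\sqrt{R(P)}$. The minimizer $X$ therefore has $R(X)\le4R(P)$, and Theorem 4.3 bounds the number of meta-states.

Finally, $L_X=D_{\tilde\xi}-X$ satisfies $[L_X-L]\le\delta+6\delta(1+\delta)+\delta\le10\delta$. Both Laplacians annihilate constants on each side, so
$$|f^T(L_X-L)g|\le10\delta\sqrt{\operatorname{Var}_\xi f\,\operatorname{Var}_\xi g}\le\tfrac\varepsilon3\sqrt{\mathcal E(f)\mathcal E(g)} .$$
The total error in (2.1) is at most $\frac\varepsilon3+\frac\varepsilon2(1+\frac\varepsilon3)\le\varepsilon$. ∎

### A.10. Proof of Theorem 6.1

*Part 1.* For each state $y$, choose a row $z(y)$ that maximizes $P_{zy}$. The square matrix $(P_{z(y),y'})_{y,y'}$ is stochastic and has rank at most $r$, so its trace is at most $r$. Hence $P_{zy}\le rb_y$ for some probability vector $b$.

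Let $q_t^\pi$ be the law of the state-action pair at time $t$. There is a positive probability vector $\mu$ with $q_t^\pi\le K\mu$ for all $\pi$ and all $t<H$. For $K=(r+2)A$, take $\mu(x,a)=(\xi_0(x)+rb_x+1/d)/K$. For $K=(H+1)A^H$, average the uniform vector and the $H$ laws $q_t$ of the uniformly random policy.

Put
$$\varepsilon'=\frac\varepsilon H,\qquad\eta=\frac{\varepsilon'}{8\log(eK)},\qquad p=1+\eta,\qquad B=\frac{4Kr}{\varepsilon'}.$$
Start from the residual $E=F=D_\mu P\le r\mu b^T$, ignoring zero columns. While $|E|>\varepsilon'/(4K)$, apply Lemma 3.1(2) to $W=E/|E|\le B\mu b^T$, and subtract the piece $|E|G$ from $E$. Each piece has mass at least $B^{-1-2/\eta}$. Keep the final residual, if nonzero, as one more piece. Then $s\le1+B^{1+2/\eta}$, which is the claimed bound. Define $\hat P$ by (2.2).

Fix $q=q_t^\pi$ and put $f=q/\mu$, so that $0\le f\le K$ and $\mathbb E_\mu f=1$. Let $g$ be the indicator of a set of states. In a piece $j$ that satisfies (3.2), the inequality $t^{1/p}\le t+\eta$ for $t\in[0,1]$ gives
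$$\operatorname{Cov}_j(f,g)\le(\mathbb E_jf^p)^{1/p}(\mathbb E_jg+\eta)-\mathbb E_jf\,\mathbb E_jg\le(1+\eta)(\mathbb E_jf^p)^{1/p}-\mathbb E_jf .$$
For the residual piece, the right side is nonnegative and the covariance is at most $K$. Average over the pieces, and use Jensen's inequality and $\mathbb E_\mu f^p\le K^\eta$. This yields
$$q^T(P-\hat P)g\le(1+\eta)K^\eta-1+\varepsilon'/4\le e^{\varepsilon'/8}-1+\varepsilon'/4\le\varepsilon'/2 .$$
Hence $\|q^T(P-\hat P)\|_1\le\varepsilon'$. Stochastic matrices contract the $\ell_1$ distance, so
$$\|\hat\xi_{t+1}^\pi-\xi_{t+1}^\pi\|_1\le\|\hat\xi_t^\pi-\xi_t^\pi\|_1+\varepsilon' .$$
Induction on $t$ proves part 1.

*Part 2.* We use the unique disjointness matrix from communication complexity. Let $\mathcal Z$ be the family of $l$-subsets of $\{1,\dots,l^2\}$, with $l$ large, and let $N=|\mathcal Z|\le l^{2l}$. For independent uniform $z,y\in\mathcal Z$, the variable $|z\cap y|$ has mean one and variance $\sigma^2\le1$. It converges to a Poisson variable, so it takes each of the values $0$ and $1$ with probability at least $\frac13$. Put
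$$M(z,y)=(|z\cap y|-1)^2/\sigma^2 .$$
Every row and column of $M$ has average one, and $\operatorname{rank}(M)\le(l^2+1)^2\le l^5$.

Let $\mathbb E_j$ denote expectation conditioned on $|z\cap y|=j$. Razborov's lemma [16] gives an absolute $c_0\in(0,1)$ such that, for large $l$ and all $f,g$ with values in $[0,1]$,
$$\mathbb E_1f(z)g(y)\ge c_0\,\mathbb E_0f(z)g(y)-e^{-c_0l}. \tag{A.8}$$
In [16] this is stated for indicator functions and a ground set of size $4l-1$. The form (A.8) follows by averaging over the level sets of $f,g$ and over the $(4l-1)$-subsets of our ground set.

**Claim.** *There is $c_1>0$ with the following property for large $l$. Let $Z,Y$ be uniform on $\mathcal Z$ and independent given $J$. If their joint law is within $\ell_1$ distance $c_1$ of $M/N^2$, then $I(J;Z)+I(J;Y)\ge c_1l$.*

Suppose otherwise. Let $f_J,g_J$ be the conditional densities of $Z,Y$ relative to the uniform law, so the joint density is $\mathbb E_Jf_J(z)g_J(y)$. Replace the values of $f_J,g_J$ above $\Gamma=e^{c_0l/3}$ by zero, and call the resulting mixture $M'$. Since $t\log t\ge-1$, Markov's inequality gives
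$$\mathbb P(f_J(Z)>\Gamma)\le\frac{I(J;Z)+1}{\log\Gamma},$$
and likewise for $Y$. Hence the uniform average of $|M'-M|$ is at most $\zeta=c_1+3(c_1l+2)/(c_0l)$.

Now $M=0$ when $|z\cap y|=1$, and $M\ge1$ when $z\cap y=\emptyset$. So $\mathbb E_1M'\le3\zeta$ and $\mathbb E_0M'\ge1-3\zeta$. Applying (A.8) to each term of $M'$ gives
$$3\zeta\ge c_0(1-3\zeta)-e^{-c_0l/3}.$$
This fails for small $c_1$ and large $l$, which proves the claim.

To build the process, label $\mathcal Z$ by the cyclic group $\mathbb Z_N$. The states are $x\in\mathbb Z_N^k$, the actions are $a\in\mathbb Z_N$, the initial distribution is uniform, and
$$P\big((x,a),y\big)=N^{-k}\prod_{i=1}^kM(x_i+a,\,y_i).$$
Take $l=\lfloor\log A/(2\log\log A)\rfloor$ and $k=\lfloor\log r/(5\log l)\rfloor\ge1$. Then $\operatorname{rank}(P)\le r$ and $N\le A$. Actions may be duplicated to reach exactly $A$.

Let $\hat P$ be an $\varepsilon_0$-equivalent aggregation, where $\varepsilon_0=c_1/2$. Draw $(X,a)$ uniformly from $\mathbb Z_N^k\times\mathbb Z_N$, and let $(X,a)\to J\to\hat Y$ be one step of $\hat P$. The vector $Z=X+a\mathbf 1$ is uniform.

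Conditioning on $Z_i=z$ amounts to running the policy $a=z-x_i$. Under this policy, the $i$th coordinate of the true next state has law $M(z,\cdot)/N$. So the law of $(Z_i,\hat Y_i)$ is within $\varepsilon_0$ of $M/N^2$ for every $i$.

Under the uniform policy the true next state is uniform, so $\hat Y$ is within $\varepsilon_0$ of uniform. A maximal coupling, using fresh randomness, turns $\hat Y$ into an exactly uniform $Y$ with $\mathbb P(Y\ne\hat Y)\le\varepsilon_0/2$. Each pair $(Z_i,Y_i)$ then satisfies the hypotheses of the claim. Both $Z$ and $Y$ have independent coordinates, and so
$$2\log s\ge I(J;Z)+I(J;Y)\ge\sum_{i=1}^k\big(I(J;Z_i)+I(J;Y_i)\big)\ge c_1kl .$$
Substituting the values of $k$ and $l$ completes the proof. ∎
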